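# Machine Learning Model Trading with Prices Hidden from the Seller

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model market of Li, Huang, Yang and Fan, a buyer may pay $C_T$ to test a delivered model on $T$ samples, and concealing his order from the seller helps neither party. We ask what happens if the platform conceals the *price* instead. We let the seller deliver any accuracy in an interval, assume smooth increasing utility and cost, and keep one test size for all buyers. We study the seller's best equilibrium as $T\to\infty$ with $C_T$ not exponentially small. At a price she can see, she earns in the limit no more than she could by offering only the worst model. A hidden surcharge of order $T^{-1/2}$, applied with probability of order $T^{-1/2}$, lets her earn in the limit the whole surplus of any profitable interior accuracy $\alpha$ with $\lim C_T\sqrt T<\Gamma\,U'(\alpha)\sqrt{\alpha(1-\alpha)}$. Here $U$ is the buyer's utility, and $\Gamma\approx0.204$ is an explicit constant that no price lottery can improve. If each sample costs $c$ and the efficient accuracy is unique, interior and profitable, her least loss over all test sizes and lotteries is asymptotic to an explicit multiple of $c^{1/3}$ as $c\to0$. Two prices attain both constants.

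## I. Introduction

A buyer of a machine learning (ML) model rarely knows its accuracy in advance. Li, Huang, Yang and Fan [1] study a market in which he may test the delivered model at a cost and refuse it if the score is low. For a finite catalogue, they find that cheaper and larger tests benefit both sides. They also study order information protection (OIP), which hides the buyer's order until the seller has fixed her delivery plan, and find that it benefits neither side.

OIP leaves one thing exposed. The delivery plan assigns a model to each catalogue entry, and each entry has a published price. The seller therefore knows the price against which each delivery will be judged, and can predict the buyer's acceptance criterion. This matters when she can stop anywhere on her learning curve, because she can then aim just above that criterion. A platform could remove this knowledge by issuing private coupons or surcharges.

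**Question 1.** *Can hiding the price from the seller sustain trade that fails at every visible price?*

The buyer cannot commit to testing. He tests only if the gain covers the cost, and a sharper test lets the seller aim more closely and leave him less to gain.

**Question 2.** *Which accuracies can hidden prices sustain at a given test size and cost?*

When labels are bought one at a time, the test size also becomes a design choice.

**Question 3.** *How close can the seller come to her complete information payoff?*

Our answers concern the seller's best equilibrium, an interval of accuracies, smooth increasing utility and cost, and a test size common to all buyers. In the first two, $T\to\infty$ and $C_T\ge e^{-o(T)}$.

- *Effectiveness of hidden prices.* At visible prices, the better models add nothing to the seller's limiting payoff. If $C_T\sqrt T$ is small enough, a hidden lottery over two prices gives her the complete information payoff in the limit (Theorem 1).
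- *A sharp limit on test data.* Whenever the better models do add to her limiting payoff, the best accuracy delivered satisfies $\lim C_T\sqrt T\le\Gamma U'(\alpha)\sqrt{\alpha(1-\alpha)}$, whatever the lottery. Two prices sustain every profitable interior accuracy that satisfies this strictly (Propositions 1 and 2). The condition does not involve the seller's cost.
- *A cube-root law.* Let $C_T=cT$, and let the efficient accuracy be unique, interior and profitable. We determine the seller's least loss as $c\to0$, including its leading constant. It has order $c^{1/3}$ (Theorem 2).

## II. Related Work

Work on model and data markets has treated model-based pricing [2], contracts for delegated training [3], payments tied to a platform's measurements [4], free samples [5], and interactive verification [6]. *We follow [1] instead: the buyer pays for a private test and cannot commit to running it or to acting on it. We change that model by allowing an interval of accuracies and a hidden price.*

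Several ideas used here come from economics. Bagwell [7] and Morgan and Várdy [8] showed that noisy or costly observation can remove the value of moving first. Our visible-price benchmark is of this kind. Maggi [9] restored that value by giving the first mover private information. The hold-up of a buyer who has sunk a cost goes back to Diamond [10]. Wolitzky [11] studies competing sellers whose quality is disciplined by the buyer's acceptance rule. His efficient equilibria are in pure strategies, so signals carry no information on the equilibrium path and would not be worth paying for.

The closest idea is due to Bar-Isaac, Caruana and Cuñat [12]. With heterogeneous consumers, a subgroup that gathers information can make a monopolist invest in quality. Secret randomization is also an established incentive device [13], [14]. *Here identical buyers are made heterogeneous by a vanishing price perturbation. Our contribution is the optimization over all price lotteries, which gives the sharp threshold and the sharp loss.*

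Section III presents the model. Section IV analyzes Stages 2 and 3, and Section V analyzes pricing in Stage 1. Section VI optimizes the test size, Section VII evaluates the formulas, and Section VIII concludes. Proofs are in the Appendix.

## III. System Model

### A. ML Model Trading Process

The seller can deliver any accuracy $\alpha\in I=[\alpha_0,\alpha_1]\subset(0,1)$. If the buyer accepts, he obtains $U(\alpha)$ and she incurs $C(\alpha)$. As in [1], a rejected model costs her nothing.

Throughout, $U$ and $C$ are nonnegative and three times continuously differentiable on $I$, with $U',C'>0$. This covers costs derived from power-law learning curves, but no convexity is assumed. Put

$$S=U-C,\qquad S_0=\max\{0,S(\alpha_0)\},\qquad \sigma(\alpha)=\sqrt{\alpha(1-\alpha)},\qquad D=U'\sigma .$$

Thus $D(\alpha)/\sqrt T$ is the money value of one standard error of the test. The test size $T$ and cost $C_T>0$ are commonly known.

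- **Stage 1.** The seller publishes a *price lottery*, which is any probability distribution on $[0,\infty)$.
- **Stage 2.** The platform draws a price $p$ and shows it only to the buyer, who orders or leaves.
- **Stage 3.** The seller privately chooses $\alpha$. The buyer either accepts without testing, or pays $C_T$, observes a $\mathrm{Binomial}(T,\alpha)$ score, and accepts if it meets his criterion. On acceptance he pays $p$ to the seller.

### B. Expected Buyer Payoff

Let $\ell_i(\alpha)=\binom Ti\alpha^i(1-\alpha)^{T-i}$ and $\delta_j=\sum_{i\ge j}\ell_i$. Paying for a test and ignoring it is strictly dominated. So the buyer either leaves and gets zero, or chooses a criterion $j\in\{0,\dots,T\}$, where $j=0$ means accepting without a test. If the seller draws $\alpha$ from $\mu$, criterion $j$ yields

$$\int (U-p)\,\delta_j\,d\mu-C_T\mathbf 1_{j\ge1}.\tag{1}$$

The posterior value after score $i$ is $m(i)=\int U\ell_i\,d\mu\big/\int\ell_i\,d\mu$. By the monotone likelihood ratio property it increases in $i$, strictly unless $\mu$ is a point mass. Hence threshold rules are optimal, and a buyer who tests finds $j$ optimal exactly when

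$$m(j-1)\le p\le m(j).\tag{2}$$

### C. Expected Seller Payoff

Let $N_j$ be the probability that the buyer orders and chooses $j$, and let $P_j=\mathbb E[p\,\mathbf 1\{\text{he chooses }j\}]$. We call $j$ *used* if $N_j>0$. The seller's probability of a sale and her payoff are

$$A(\alpha)=\sum_jN_j\delta_j(\alpha),\qquad \Pi(\alpha)=\sum_j\big(P_j-N_jC(\alpha)\big)\delta_j(\alpha).\tag{3}$$

## IV. Ordering, Delivery and Verification in Stages 2 and 3

### A. Trading Game Formulation

**Definition 1.** Given a lottery, an *equilibrium* consists of a distribution $\mu$ supported on the maximizers of $\Pi$ and a possibly mixed buyer strategy that is optimal against $\mu$ at every price.

**Definition 2.** A sequence of pairs $(T,C_T)$ is *regular* if $T\to\infty$, $C_T\ge e^{-o(T)}$, and $\gamma_T:=C_T\sqrt T$ tends to some $\gamma\in[0,\infty]$.

### B. Two Constants

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $M=(1-\Phi)/\phi$. For $\Delta>0$, let $y_\Delta$ solve

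$$\Phi(y)-\Phi(y-\Delta)=\Delta\,\phi(y).\tag{4}$$

For $x<y$ define

$$g(x,y)=(y-x)\,\frac{\Phi(y)\phi(x)-\Phi(x)\phi(y)}{\big(\sqrt{\phi(x)}+\sqrt{\phi(y)}\big)^2}.$$

Finally, set

$$G(\Delta)=g(y_\Delta-\Delta,y_\Delta),\qquad L(\Delta)=\Delta+M(y_\Delta),$$

$$\Gamma=\max_{\Delta>0}G(\Delta),\qquad \Xi=\min_{\Delta>0}L(\Delta)\,G(\Delta)^{-1/3}.\tag{5}$$

**Lemma 1.** *Equation (4) has a unique solution, and $0<y_\Delta\le\Delta/3$. The function $y\mapsto g(y-\Delta,y)$ is positive and increasing. Both extrema in (5) are attained.*

To interpret these quantities, measure accuracy in standard errors from the strictest criterion in use. Equation (4) says that the seller is at a local optimum at $y$ and is indifferent between $y$ and $y-\Delta$. Then $G(\Delta)$ is the largest gross payoff that a mixture of these two models can leave the strictest buyer. The corresponding loss to the seller is $L(\Delta)$, of which $\Delta$ is a price discount and $M(y_\Delta)$ comes from rejections.

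### C. Equilibria of the Trading Game

We first restrict what any lottery can achieve.

**Proposition 1.** *Along a regular sequence, take any lotteries and equilibria. Suppose the seller's payoff tends to $\pi>S_0$ and $\max\operatorname{supp}\mu\to\beta$. Then*

$$\pi\le S(\beta)\qquad\text{and}\qquad\gamma\le\Gamma D(\beta).$$

*Moreover, for all large $T$ the lottery is not a single price.*

The proof is in Appendix B. The next result shows that two prices reach this bound.

**Proposition 2.** *Let $\beta\in(\alpha_0,\alpha_1)$ with $S(\beta)>0$, and let $\Delta>0$. Suppose $T\to\infty$ and $\limsup C_T\sqrt T<G(\Delta)D(\beta)$. Put $s=\sigma(\beta)/\sqrt T$. For all large $T$ there is a lottery over two prices $p_1<p_2$, with an equilibrium, such that:*

1. *both prices equal $U(\beta)+O(s)$, and $p_2$ has probability $\Theta(s)$;*
2. *with probability $1-O(s)$, a model of accuracy $\beta+O(s)$ is sold;*
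3. *the buyer's payoff is positive, and the seller's is at least*

$$S(\beta)-s\big[U'(\beta)\Delta+C'(\beta)M(y_\Delta)-S'(\beta)y_\Delta\big]-o(s).\tag{6}$$

The proof is in Appendix C. The two prices induce two criteria, which give the seller's payoff two nearby peaks. The probability of the surcharge makes the peaks equally high, so she is willing to mix between them. Her mixing leaves the buyer enough rent to pay for the test. When needed, a rare delivery of a poor model keeps the low-price buyer testing.

## V. The Optimal Pricing Scheme in Stage 1

### A. Seller Payoff Optimization Problem

**Problem 1.** Find $V_{\rm hid}(T,C_T)$, the supremum of the seller's payoff over all lotteries and their equilibria.

Let $V_{\rm vis}(T,C_T)$ be the same supremum over single prices. It also bounds what she can earn from a lottery whose draw she sees, or from a catalogue with or without OIP. In each of those cases, play conditional on an order at a given draw or entry is a single-price equilibrium.

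### B. The Optimal Seller Payoff

**Theorem 1.** *Along every regular sequence, $V_{\rm vis}\to S_0$, while*

$$\max\Big\{S_0,\sup_{\Gamma D(\alpha)>\gamma}S(\alpha)\Big\}\le\liminf V_{\rm hid}\le\limsup V_{\rm hid}\le\max\Big\{S_0,\sup_{\Gamma D(\alpha)\ge\gamma}S(\alpha)\Big\},$$

*where $\sup\emptyset=-\infty$. Lotteries with at most two prices achieve the lower bound. The two bounds coincide for all but countably many $\gamma$.*

The proof is in Appendix D. If $\gamma<\Gamma D$ at an efficient accuracy, hiding the price recovers the complete information payoff $\max\{0,\max S\}$. This holds even when $S_0=0$, so that visible prices yield nothing in the limit.

Theorem 1 also shows that additional test data can be harmful even when it is free. If $C_T$ is fixed and $T\to\infty$, then $\gamma=\infty$ and $V_{\rm hid}\to S_0$. The contrast with [1] arises because a fixed finite catalogue eventually contains no two distinct accuracies within a few standard errors of each other.

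## VI. The Optimal Test Size

Suppose each sample costs $c$, and the platform fixes $T$ before trading begins.

**Theorem 2.** *Suppose $S$ has a unique maximizer $\alpha^*$, which is interior, and $S^*=S(\alpha^*)>0$. As $c\to0$,*

$$S^*-\sup_{T\ge1}V_{\rm hid}(T,cT)=(\Xi+o(1))\,\big(c\,D(\alpha^*)^2\big)^{1/3}.$$

*Two prices attain this asymptotically, with $T\sim\big(G(\Delta^*)D(\alpha^*)/c\big)^{2/3}$, where $\Delta^*$ attains the minimum in (5).*

The proof is in Appendix E. Larger tests reduce the loss until the strictest buyer can no longer recover his cost. The best test size is therefore within a constant factor of the size at which the efficient outcome becomes unsustainable.

## VII. Numerical Results

The table evaluates the functions in (5). The proofs use only their exact definitions.

| $y_\Delta$ | 0.30 | 0.45 | 0.60 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $\Delta$ | 0.91 | 1.38 | 1.87 | 2.41 | 3.00 |
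| $G$ | 0.065 | 0.124 | 0.178 | 0.204 | 0.178 |
| $LG^{-1/3}$ | 4.76 | 4.58 | 4.79 | 5.37 | 6.57 |

Numerically, $\Gamma\approx0.204$, $\Xi\approx4.6$ and $G(\Delta^*)\approx0.12$.

For example, take $I=[0.5,0.99]$, $U(\alpha)=1000(\alpha-0.5)$ and the power-law cost $C(\alpha)=10/(1-\alpha)$. Then $\alpha^*=0.9$, $S^*=300$ and $S_0=0$. The limiting payoff at visible prices is $0$. With hidden prices it is $300$ up to $\gamma\approx61$, about $257$ at $\gamma=80$, and $0$ from $\gamma\approx102$ onward.

At $c=10^{-4}$, the formulas of Theorem 2 give $T\approx5000$ and a loss of about $9.5$. These figures evaluate the limit formulas and are not finite-$T$ simulations.

## VIII. Conclusion

When the seller can choose accuracy from an interval and tests are large, hiding the price can achieve what hiding the order cannot. Two prices asymptotically attain both the optimal threshold and the optimal loss.

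The results rely on a platform that keeps the draw secret, and they concern the seller's best equilibrium. An equilibrium without orders also exists at the prices we construct. We have not treated buyers who choose their own test sizes, or the exceptional values of $\gamma$ at which the bounds of Theorem 1 differ.

## Appendix

### A. Preliminaries

**Proof of Lemma 1.** Equation (4) is equivalent to $J(y,\Delta)=1$, where

$$J(y,\Delta)=\frac1\Delta\int_0^\Delta e^{yu-u^2/2}\,du .$$

This function increases strictly in $y$, and $J(0,\Delta)<1$. Jensen's inequality gives $J\ge e^{y\Delta/2-\Delta^2/6}$. So $y_\Delta$ is unique, continuous in $\Delta$, and lies in $(0,\Delta/3]$.

We have $g>0$ because $\Phi/\phi$ increases. With $x=y-\Delta$, write

$$g(x,y)=\Delta\big[q^2\Phi(y)-(1-q)^2\Phi(x)\big],\qquad q=\frac{\sqrt{\phi(x)}}{\sqrt{\phi(x)}+\sqrt{\phi(y)}}.\tag{7}$$

Here $q/(1-q)=e^{\Delta(x+y)/4}$ increases in $y$, and $q^2\phi(y)=(1-q)^2\phi(x)$. The derivative of $g(y-\Delta,y)$ is therefore $2\Delta q'[q\Phi(y)+(1-q)\Phi(x)]>0$.

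Finally, $G(\Delta)\le\Delta\,\phi(y_\Delta-\Delta)/\phi(y_\Delta)\le\Delta e^{-\Delta^2/6}$, and $L$ is bounded away from zero. Both extrema are thus attained. ∎

The next lemma is an explicit form of the standard reduction of a moment problem to two points.

**Lemma 2.** *Let $\nu$ be a measure on $\mathbb R$ of mass at most one. Let $u$ be increasing, $\ell>0$ and $\delta\ge0$, with $u\ell$ and $u\delta$ integrable. Suppose $\int u\ell\,d\nu=0$ and $\Sigma=\int u\delta\,d\nu>0$. Then some $a<b$ in $\operatorname{supp}\nu$ satisfy $u(a)<0<u(b)$ and*

$$\Sigma\le\big(u(b)-u(a)\big)\frac{\delta(b)\ell(a)-\delta(a)\ell(b)}{\big(\sqrt{\ell(a)}+\sqrt{\ell(b)}\big)^2}.$$

*Proof.* Put $\lambda=\int u^+\ell\,d\nu=\int u^-\ell\,d\nu>0$. Draw $b$ from $u^+\ell\,d\nu/\lambda$ and $a$ from $u^-\ell\,d\nu/\lambda$. Let

$$X=\frac{\delta(b)}{\ell(b)}-\frac{\delta(a)}{\ell(a)},\qquad Y=\frac{\big(\ell(a)^{-1/2}+\ell(b)^{-1/2}\big)^2}{u(b)-u(a)}.$$

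Then $\lambda\,\mathbb EX=\Sigma$. By Cauchy–Schwarz, $Y\le \frac1{u(b)\ell(b)}+\frac1{|u(a)|\ell(a)}$, so $\lambda\,\mathbb EY\le1$. Hence $X\ge\Sigma Y$ for some pair, which is the claim. ∎

Below, $k$ and $K$ denote positive constants that are independent of $T$ and may change from line to line. We use four standard binomial facts, uniformly in $\alpha\in I$.

- **(F1)** For $1\le j\le T$, $f_j:=\delta_j'=(T-j+1)\ell_{j-1}/(1-\alpha)$. This is proportional to $\alpha^{j-1}(1-\alpha)^{T-j}$. We set $f_0=0$.
- **(F2)** Hoeffding's bound $e^{-2T(\alpha-j/T)^2}$ applies to $\delta_j(\alpha)$ if $\alpha\le j/T$, and to $1-\delta_j(\alpha)$ otherwise. Also,
$$e^{-KT(\alpha-i/T)^2}\le\ell_i(\alpha)/\ell_i(i/T)\le e^{-2T(\alpha-i/T)^2}.$$
Here $\ell_i(i/T)\ge1/(T+1)$, and $\ell_i(i/T)=O(T^{-1/2})$ when $i/T$ stays away from $0$ and $1$.
- **(F3)** If $j/T\to\beta\in I$ and $s=\sigma(\beta)/\sqrt T$, then $\delta_j(j/T+su)\to\Phi(u)$ and $Ts\,\ell_j(j/T+su)\to\phi(u)$, locally uniformly in $u$.
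- **(F4)** (Cramér; see [15, Ch. VIII].) For $0\le z=o(T^{1/6})$, the score is at most $T\alpha-z\sigma(\alpha)\sqrt T$ with probability $(1+o(1))\Phi(-z)$.

### B. Proof of Proposition 1

Write $\pi_T$ for the seller's payoff and $\bar\alpha=\max\operatorname{supp}\mu$.

**Step 1: the seller's conditions.** No buyer orders at a price above $U(\bar\alpha)$. So every support point $b$ satisfies

$$\pi_T\le\big(U(\bar\alpha)-C(b)\big)A(b).\tag{8}$$

It follows that $A(b)\ge k$. Taking $b=\bar\alpha$ gives $\pi\le S(\beta)$, and hence $\beta>\alpha_0$.

For a support point $b>\alpha_0$, put $w_j=P_j-N_jC(b)$, so that $|w_j|\le KN_j$ and

$$\Pi(\alpha)=\sum_jw_j\delta_j(\alpha)+\big(C(b)-C(\alpha)\big)A(\alpha).$$

We have $\Pi'(b)\ge0$, and $\Pi(a)=\Pi(b)$ for every support point $a<b$. Therefore

$$\sum_jw_jf_j(b)\ge C'(b)A(b)\ge k,\qquad \int_a^b\sum_jw_jf_j=\big(C(b)-C(a)\big)A(a).\tag{9}$$

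**Step 2: the strictest criterion.** Let $\theta$ be the largest criterion used. By (9), some used $j$ has $f_j(\bar\alpha)\ge k$. By (F1) and (F2), $\liminf\theta/T\ge\beta$.

A buyer who uses $\theta$ has a nonnegative payoff, so $\int\delta_\theta\,d\mu\ge kC_T\ge e^{-o(T)}$. By (F2), it follows that $\theta/T\to\beta$ and that $\mu([\beta-\epsilon,\bar\alpha])\ge e^{-o(T)}$ for every $\epsilon>0$.

Suppose $i/T\to\beta$ and fix $\zeta>0$. By (F2), the posterior probability of $\{\alpha\le\beta-\zeta\}$ after score $i$ is at most $e^{-T\zeta^2+KT\epsilon^2+o(T)}$. Taking $\epsilon$ small shows that $m(i)\to U(\beta)$. This holds along every subsequence. Hence there is $\eta\in(0,\beta)$ such that, for large $T$,

$$m(j-1)\ge U(\beta)-\pi/2\ge C(\beta)+\pi/2\qquad\text{for all }j\ge(\beta-\eta)T.$$

Call these criteria *near*. By (2), each near criterion has $w_j\ge kN_j$, for every choice of the support point $b$.

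**Step 3: pairs of delivered models.** Put $s=\sigma(\beta)/\sqrt T$ and $\xi(\alpha)=(\alpha-\theta/T)/s$. Take any support points $a<b$ that both tend to $\beta$ and have $h=b-a\ge e^{-o(T)}$. Let $\Delta_T=h/s$ and $F=\sum_{j\text{ near}}w_jf_j$.

The remaining terms of (9) are $O(e^{-kT})$ on $[a,b]$. Since $A(a)\le A(b)$, we obtain

$$F(b)\ge C'(b)A(b)-o(1),\qquad \frac1h\int_a^bF\le(1+Kh)F(b).\tag{10}$$

Let $t\le\theta$ be the mean of $j$ under the probability weights $w_jf_j(b)/F(b)$ on near criteria. By (F2), $t/T\to\beta$. The function $\log(f_j(\alpha)/f_j(b))$ is affine in $j$, and we extend it to real indices. Jensen's inequality and Taylor's formula give

$$\frac{F(b-su)}{F(b)}\ge\frac{f_t(b-su)}{f_t(b)}=\exp\Big(zu-(1+o(1))\frac{u^2}2\Big),\tag{11}$$

uniformly on any range where $su\to0$. Here

$$z=-s(\log f_t)'(b)=(1+o(1))\frac{b-t/T}{s}+o(1).$$

Combining (10) and (11),

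$$\frac1{\Delta_T}\int_0^{\Delta_T}e^{zu-(1+o(1))u^2/2}\,du\le1+Ks\Delta_T.\tag{12}$$

Jensen's inequality now gives $z\Delta_T/2-(1+o(1))\Delta_T^2/6\le Ks\Delta_T$. Because $t\le\theta$, we also have $\xi(b)\le(b-t/T)/s$ and $f_\theta(a)/f_\theta(b)\le f_t(a)/f_t(b)$. With (F1) and (11), these yield

$$\max\{z,\xi(b)\}\le\big(\tfrac13+o(1)\big)\Delta_T+o(1),\qquad \frac{\ell_{\theta-1}(a)}{\ell_{\theta-1}(b)}\le Ke^{-\Delta_T^2/7}.\tag{13}$$

Suppose in addition that $\xi(a)\to y-\Delta$ and $\xi(b)\to y$, with $\Delta>0$. Then $z$ is bounded, and by (12) each of its limit points $z_\infty$ has $J(z_\infty,\Delta)\le1$. By Lemma 1,

$$y\le z_\infty\le y_\Delta,\qquad g(y-\Delta,y)\le G(\Delta).\tag{14}$$

**Step 4: the strictest buyer.** By (1) and (2),

$$C_T\le\int\big(U-m(\theta-1)\big)\delta_\theta\,d\mu.\tag{15}$$

Apply Lemma 2 to $\mu$ with $u=U-m(\theta-1)$, $\ell=\ell_{\theta-1}$ and $\delta=\delta_\theta$. The resulting pair satisfies

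$$C_T\le K(b-a)\,\delta_\theta(b)\min\{1,\ell_{\theta-1}(a)/\ell_{\theta-1}(b)\}.$$

Each of the three variable factors is thus at least $e^{-o(T)}$. By (F2), first $b\to\beta$ and then $a\to\beta$. Step 3 applies and gives

$$\gamma_T\le K\Delta_Te^{-\Delta_T^2/7}\,\delta_\theta(b).\tag{16}$$

If $\gamma=0$, the bound $\gamma\le\Gamma D(\beta)$ is trivial. Otherwise (16) shows that $\gamma<\infty$, that $\Delta_T$ stays in a compact subset of $(0,\infty)$, and that $\xi(b)$ is bounded below. By (13), $\xi(b)$ is also bounded above. Pass to a subsequence with $\Delta_T\to\Delta$ and $\xi(b)\to y$. The inequality of Lemma 2, together with (F3) and (14), gives

$$\gamma\le D(\beta)\,g(y-\Delta,y)\le D(\beta)G(\Delta)\le\Gamma D(\beta).$$

**Step 5: a single price.** Suppose the lottery is a single price $p$, and take the pair from Step 4. For large $T$ the point $a$ is interior. Since $m$ is strictly increasing, (2) allows only the criteria $0$, $\theta-1$ and $\theta$. So $A'$ equals $\alpha^{\theta-2}(1-\alpha)^{T-\theta}$ times a positive affine function, and $(\log A')''\le-(T-2)$.

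On $[\alpha_0,b]$ we have $p-C\ge\pi_T$. Put $B=\pi_T/(p-C)$ there. Then $(\log B')''$ is bounded uniformly in $T$, so $\log(A'/B')$ is strictly concave for large $T$.

The seller's optimality says that $A\le B$, with equality at $a$ and $b$. Thus $A'(a)=B'(a)$ and $A'(b)\ge B'(b)$. Strict concavity forces $A'>B'$ on $(a,b)$, which contradicts $A(b)-A(a)=B(b)-B(a)$. ∎

### C. Proof of Proposition 2

**Step 1: criteria.** Write $y=y_\Delta$, $x=y-\Delta$ and $\alpha(u)=\beta+su$. Define $d$ by $\Phi(-d)=s$, so that $d\sim\sqrt{\log T}$. Set

$$\theta_1=\lceil T\alpha(x-d)\rceil,\qquad\theta_2=\lceil T\beta\rceil .$$

By (F4), uniformly for bounded $u$,

$$1-\delta_{\theta_1}(\alpha(u))=s\,e^{-(u-x)d+O(1)}.\tag{17}$$

Let $\psi_\lambda(u)=\lambda\Phi(u)-u$ and $\lambda^*=1/\phi(y)$. The function $\psi_{\lambda^*}$ increases on $[-y,y]$ and decreases elsewhere. We have $x<-y$ by Lemma 1, and $\psi_{\lambda^*}(x)=\psi_{\lambda^*}(y)$ by (4). So its maximizers on $[x,\infty)$ are exactly $x$ and $y$.

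**Step 2: a fixed point.** Put $R=y+\lambda^*$ and define three windows:

$$W_0=[\alpha_0,(\alpha_0+\beta)/2],\qquad W_-=[\alpha(x-1),\alpha(-y)],\qquad W_+=[\alpha(-y),\alpha(R)].$$

Let $n^*=S(\beta)/(U(\beta)-C(\alpha_0))<1$ and fix $\bar n\in(n^*,1)$. The unknowns are probability measures $\mu_0,\mu_-,\mu_+$ on the three windows, and numbers $\lambda\in[0,2\lambda^*]$, $n\in[0,\bar n]$ and $\kappa\in[0,\frac12]$. With $q$ from (7), they determine

$$\mu=\kappa\mu_0+(1-\kappa)\big((1-q)\mu_-+q\mu_+\big),\qquad p_i=m(\theta_i),\qquad r=\lambda sC'(\beta)/S(\beta).$$

With probability $r$ the price is $p_2$ and the buyer uses $\theta_2$. With probability $n$ the price is $p_1$ and he accepts without testing. Otherwise the price is $p_1$ and he uses $\theta_1$. Thus

$$\Pi=(p_1-C)\big[n+(1-r-n)\delta_{\theta_1}\big]+r(p_2-C)\delta_{\theta_2}.$$

Let $\Pi_i=\max_{W_i}\Pi$. The net gain from testing at $p_1$, relative to accepting without a test, is

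$$Z=\int(p_1-U)(1-\delta_{\theta_1})\,d\mu-C_T.$$

Map each tuple to the set of tuples $(\mu_0',\mu_-',\mu_+',\lambda',n',\kappa')$ in the same domain such that:

- each $\mu_i'$ is supported on $\arg\max_{W_i}\Pi$;
- $\lambda'$ maximizes $\lambda'(\Pi_--\Pi_+)$;
- $n'$ maximizes $-n'Z$;
- $\kappa'$ maximizes $\kappa'(\Pi_0-\Pi_+)$.

The domain is convex and weakly compact. The correspondence has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [16] it has a fixed point. Take one for each large $T$.

**Step 3: the two peaks.** By (F2), each likelihood $\ell_{\theta_i}$ is at most $e^{-kT}$ on $W_0$ and at least $T^{-K}$ on $W_\pm$. Hence $p_i=U(\beta)+O(s)$. By (17) and (F3), uniformly for $u\in[x-1,R]$,

$$\Pi(\alpha(u))=(1-r)\big(p_1-C(\beta)\big)+sC'(\beta)\big[\psi_\lambda(u)-e^{-(u-x)d+O(1)}+o(1)\big].\tag{18}$$

The exponential term tends to infinity for $u<x$ and to zero for $u>x$, uniformly away from $x$. Suppose $\lambda\to\lambda_\infty$ along a subsequence. The maxima of the bracket on the two windows then tend to $\max_{[x,-y]}\psi_{\lambda_\infty}$ and $\max_{[-y,R]}\psi_{\lambda_\infty}$.

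Now $\psi_{\lambda_\infty}=\psi_{\lambda^*}+(\lambda_\infty-\lambda^*)\Phi$, and $\Phi(x)<\Phi(-y)<\Phi(y)$. If $\lambda_\infty>\lambda^*$, the second maximum is strictly larger, which forces $\lambda=0$. If $\lambda_\infty<\lambda^*$, the first is strictly larger, which forces $\lambda=2\lambda^*$. Both cases are contradictory, so $\lambda\to\lambda^*$.

Since $\lambda$ is interior, $\Pi_-=\Pi_+=:\pi_T$, and (18) gives $\pi_T=S(\beta)+O(s)$. In the coordinate $u$, the supports of $\mu_-$ and $\mu_+$ shrink to $x$ and $y$ respectively. In particular $\mu$ is not a point mass, so $p_1<p_2$.

**Step 4: poor models.** Suppose $\kappa>0$. Then $\Pi_0\ge\pi_T$. This requires $n>0$, since $n=0$ gives $\Pi_0=o(1)$. Hence $Z\le0$. But $Z\ge k\kappa-Ks-C_T$, so $\kappa=O(s)$.

In every case, then, $\kappa<\frac12$. Therefore $\Pi_0\le\pi_T$, with equality if $\kappa>0$. From $\Pi(\alpha_0)\le\pi_T$ we get $n\le n^*+o(1)<\bar n$. Therefore $Z\ge0$, with equality if $n>0$.

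**Step 5: the buyer's optimality.** By (2), $\theta_i$ is an optimal testing criterion at $p_i$. At $p_1$, testing is at least as good as accepting without a test, with indifference if $n>0$. The gain from testing increases with the price, so testing is also at least as good at $p_2$.

It remains to compare testing with leaving. By (F3),

$$\frac{p_2-U(\beta)}{sU'(\beta)}\to\frac{(1-q)\phi(x)\,x+q\phi(y)\,y}{(1-q)\phi(x)+q\phi(y)}=qx+(1-q)y.$$

Together with (7), this gives $\sqrt T\int(U-p_2)\delta_{\theta_2}\,d\mu\to D(\beta)G(\Delta)$. By hypothesis, the buyer's payoff at $p_2$ is positive for large $T$. It is then also positive at $p_1$.

**Step 6: deviations outside the windows.** For $\alpha\ge\alpha(R)$, the seller's payoff is at most what she would get from certain acceptance of $\alpha(R)$. That corresponds to the value $\lambda^*-R+o(1)=-y+o(1)$ for the bracket in (18), which is below $\psi_{\lambda^*}(y)$.

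Now take a convergent sequence of points $\alpha$ between $W_0$ and $W_-$. If its limit $\alpha_\infty$ is below $\beta$, then

$$\limsup\Pi(\alpha)\le n^*\big(U(\beta)-C(\alpha_\infty)\big)<S(\beta).$$

If its limit is $\beta$, then

$$\Pi(\alpha)-\pi_T\le K(\beta-\alpha)+Ks-k\big(1-\delta_{\theta_1}(\alpha)\big).$$

For $\alpha\ge\alpha(x-d)$, the positive terms are $O(sd)$, while (17) and monotonicity give $1-\delta_{\theta_1}(\alpha)\ge kse^{d}$. For $\alpha<\alpha(x-d)$, the positive terms are $o(1)$, while $1-\delta_{\theta_1}(\alpha)\ge\frac12-o(1)$. By compactness, no deviation is profitable for large $T$. The fixed point is therefore an equilibrium.

**Step 7: the outcome.** Claim 1 follows from Step 3. At support points in $W_\pm$, the bound $\pi_T\le(p_2-C)A$ gives $A\ge1-O(s)$. With $\kappa=O(s)$, this proves claim 2. Finally, (18) gives

$$\pi_T=p_1-C(\beta)-sC'(\beta)\big(y+M(y)\big)+o(s),$$

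and Step 3 gives $p_1\ge U(\beta)+sU'(\beta)x-o(s)$. These imply (6). ∎

### D. Proof of Theorem 1

The seller obtains $S_0$ either by selling $\alpha_0$ at price $U(\alpha_0)$ or by posting a prohibitive price. Proposition 1, applied to subsequences, gives $\limsup V_{\rm vis}\le S_0$ and the upper bound on $V_{\rm hid}$.

Proposition 2, with $G(\Delta)=\Gamma$, gives the lower bound for interior accuracies. Continuity extends it to the endpoints of $I$.

The lower bound is monotone in $\gamma$, and the upper bound at $\gamma$ is at most the lower bound at any $\gamma'<\gamma$. So they agree at every continuity point of the lower bound in $(0,\infty)$. ∎

### E. Proof of Theorem 2

Write $D=D(\alpha^*)$, and note that $U'(\alpha^*)=C'(\alpha^*)$. Apply Proposition 2 with $\beta=\alpha^*$, $\Delta=\Delta^*$ and $T=\lfloor((1-\epsilon)G(\Delta^*)D/c)^{2/3}\rfloor$. By (6), the loss is at most

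$$(1+o(1))\frac{DL(\Delta^*)}{\sqrt T}=(1-\epsilon)^{-1/3}(\Xi+o(1))(cD^2)^{1/3}.$$

Letting $\epsilon\to0$ slowly proves attainability.

For the converse, take $c\to0$ and any test sizes, lotteries and equilibria with $S^*-\pi_T=O(c^{1/3})$. It suffices to prove the bound along some subsequence of any such sequence. We use the notation of Appendix B. By (8), $\beta=\alpha^*$.

**Step 1: regularity.** By (F1), $f_j\le KT(1-\delta_j)$. The first inequality of (9) holds for every $T$, and gives $1-A(\bar\alpha)\ge k/T$. By (8), $S^*-\pi_T\ge k/T$. Thus $T\ge kc^{-1/3}$ and $C_T\ge kT^{-2}$. After passing to a subsequence, the sequence is regular and Appendix B applies.

**Step 2: a bound on the loss.** Let $\bar p=\sum_jP_j/\sum_jN_j$ be the mean price of an order. For any pair as in Step 3 of Appendix B,

$$\pi_T=\sum_jw_j-\sum_jw_j(1-\delta_j(b))=\sum_jw_j-\int_b^1F+O(e^{-kT}).$$

In particular $\sum_jw_j>0$, so $\sum_jw_j\le\bar p-C(b)$. Since $S^*\ge S(b)$,

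$$S^*-\pi_T\ge U(b)-\bar p+\int_b^1F-O(e^{-kT}).\tag{19}$$

**Step 3: $0<\gamma<\infty$.** Finiteness follows from (16). Put $\rho=\sqrt{\log(2+1/\gamma_T)}$. For the pair in Step 4 of Appendix B, (16) and (F2) give $\Delta_T\le K\rho$ and $\xi(b)\ge-K\rho$. So $\xi(a)\ge-K\rho$.

Now apply (13) to the pair $(a,\bar\alpha)$. It gives $\xi(\bar\alpha)\le\frac12(\xi(\bar\alpha)-\xi(a))+1$. Hence $\xi(\bar\alpha)\le K\rho$, and $z\le K\rho$ for this pair. Since $\bar p\le U(\bar\alpha)$, (11) and (19) yield

$$S^*-\pi_T\ge ks\int_0^1e^{-zu-u^2}\,du-O(e^{-kT})\ge\frac{k}{\rho\sqrt T}=\frac{k\,c^{1/3}}{\rho\,\gamma_T^{1/3}}.$$

The left side is $O(c^{1/3})$, so $\gamma>0$. Consequently $\xi(\bar\alpha)\le K$ and $m(\theta-1)>U(a)\ge U(\theta/T)-Ks$.

**Step 4: the limiting mixture.** Let $\nu$ be a vague subsequential limit of the law of $\xi(\alpha)$ under $\mu$. It has mass at most one, and its support is bounded above. The Gaussian bounds in (F2) justify the following passages to the limit.

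By (15) and Step 3, $\gamma_T\le K\int(1+|\xi|)\delta_\theta\,d\mu$. Hence $\nu\ne0$. If $(i-\theta)/(Ts)\to v$, then (F3) gives

$$\frac{m(i)-U(\theta/T)}{sU'(\beta)}\to\hat m(v):=\frac{\int u\,\phi(u-v)\,d\nu(u)}{\int\phi(u-v)\,d\nu(u)}.$$

Thus (15) becomes $\gamma\le D\int(u-\hat m(0))\Phi(u)\,d\nu(u)$. By Lemma 2, some $x<y$ in $\operatorname{supp}\nu$ satisfy $\gamma\le Dg(x,y)$.

Put $\Delta=y-x$, and choose new support points $a<b$ of $\mu$ with $\xi(a)\to x$ and $\xi(b)\to y$. By (14),

$$\gamma\le DG(\Delta).\tag{20}$$

By (8), $A(b)\to1$. The function $M(z)=\int_0^\infty e^{-zu-u^2/2}\,du$ is decreasing. So (10), (11) and (14) give

$$\int_b^1F\ge(1-o(1))\,sU'(\beta)M(y_\Delta).\tag{21}$$

**Step 5: the mean price.** We show that $\bar p\le U(a)+o(s)$. Fix $\epsilon>0$. As $v\to-\infty$, $\hat m(v)$ tends to $\inf\operatorname{supp}\nu\le x$. Fix $v<0$ with $\hat m(v)<x+\epsilon$. Call a used criterion $j\ge1$ *strict* if $j>\theta+vTs$, and *lenient* otherwise.

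Strict criteria are near and have $\delta_j(b)-\delta_j(a)\ge k$. By (10), $\int_a^bF=O(s)$, so their total probability is $O(s)$. Buyers who use them pay at most $U(\bar\alpha)=U(a)+O(s)$.

By (2), buyers with lenient criteria pay at most $U(a)+\epsilon sU'(\beta)+o(s)$. Some lenient criterion is used. Otherwise $N_0\ge A(b)-O(s)$, and

$$\Pi(\alpha_0)-\Pi(b)\ge N_0\big(C(b)-C(\alpha_0)\big)-O(s)>0,$$

which contradicts the optimality of $b$.

The gain from any criterion $j\ge1$ over accepting without a test increases strictly with the price. So buyers who do not test pay no more than the lenient ones. Averaging over the three groups and letting $\epsilon\to0$ proves $\bar p\le U(a)+o(s)$.

Inserting this bound and (21) into (19) gives

$$S^*-\pi_T\ge(1-o(1))\frac{DL(\Delta)}{\sqrt T}.$$

Since $T^{-1/2}=(c/\gamma_T)^{1/3}$, (20) yields

$$S^*-\pi_T\ge(1-o(1))\frac{L(\Delta)}{G(\Delta)^{1/3}}(cD^2)^{1/3}\ge(\Xi-o(1))(cD^2)^{1/3}.\qquad∎$$
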